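\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toprob}{\overset{p}{\rightarrow}}
\newcommand{\todist}{\overset{d}{\rightarrow}}

\title{Unknown clustering in judge designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
To remove the many instrument bias in a judge design, a leave-out estimator must be told which cases are clustered. We study what can be learned when the clusters, in any number of dimensions, are unobserved. We consider designs without controls, with equal assignment probabilities, monotone decisions, bounded outcomes and heterogeneous effects. Clusters are small relative to caseloads, and differences in leniency are of the order of their sampling error. The answer turns on the limiting density of the judges' observed conviction rates. If this density is not normal, an instrument with zero average slope consistently estimates a weighted average of local average treatment effects. If it is not log-concave, the weights can be made nonnegative. When caseloads are large enough relative to the number of judges $k$, the estimator is $\sqrt k$-consistent and asymptotically normal, with conservative standard errors that use no cluster labels. Conversely, unobserved pairs of cases rule out consistency over the designs with a given normal density. For a strongly log-concave density that is a normal mixture with bounded means, they rule out any rate faster than $k^{-1/6}$ for nonnegative weights. Finally, the conventional estimand can be estimated consistently unless, in the limit, leniency is normal and effects are constant. With bounded rescaled leniency and polynomially growing caseloads, its optimal rate is only $\log\log k/\log k$.
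\end{abstract}

\section{Introduction}
Judge designs use the identity of a randomly assigned judge as an instrumental variable (IV) for the judge's decision. Because there are many judges, the conviction rate of each is noisy, and its noise is correlated with the noise in the outcomes. The standard remedy for the resulting bias is to compute the instrument for a case without that case and without the cases clustered with it.

\citet{lw} show that this has to be done in every clustering dimension, and propose a multidimensional cluster jackknife IV estimator (MD CJIVE) that does so. Their overview of 65 studies also shows how uncertain these dimensions are. Most studies leave out one dimension and cluster their standard errors on another. Moreover, 38 studies cluster on the judge in some specification, which allows any two cases of a judge to be dependent. If all such pairs are left out, nothing remains of the instrument.

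This paper asks whether the bias can be removed without knowing the clusters. Co-defendants, relatives or cases from one police operation may tend to reach the same judge, while the data do not record these links. We allow for such links in any number of dimensions. We assume that the $k$ judges have equal assignment probabilities, that their decisions are monotone, that outcomes are bounded and that there are no controls. A judge handles $m$ cases on average and a case is linked to at most $d$ cases, with $d^4/m\to0$. Leniency differs between judges by order $m^{-1/2}$, which is the regime in which an omitted dimension can make a jackknife estimator inconsistent.

It turns out that the bias can often be removed, and that the deciding quantity is observable. It is the limiting density $q$ of the judges' rescaled conviction rates.

First, we propose to use as instrument a transformation of the conviction rate that has mean zero and average slope zero. Nothing is left out. A relevant instrument of this kind exists if and only if $q$ is not normal, and it consistently estimates a weighted average of local average treatment effects (LATEs). If $q$ is not log-concave, the weights can be made nonnegative. If $kd^4/m\to0$, the estimator is $\sqrt k$-consistent and asymptotically normal, and a variance estimator based on judge totals gives valid, possibly conservative, confidence intervals.

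Second, we consider the particular average of LATEs that the jackknife estimators aim at. It can be estimated consistently unless, in the limit, leniency is normal and effects are constant. If rescaled leniency is bounded and $m/d^4$ grows polynomially in $k$, the error is of order $\log\log k/\log k$.

Third, we give converses that apply to every estimator based on the case-level data, even with binary outcomes and clusters of size two. No estimator is consistent over the designs with a given normal $q$. If $q$ is a normal mixture with bounded means and $(\log q)''<0$, no average with nonnegative weights can be estimated faster than $k^{-1/6}$ over the designs with that $q$. Among such mixtures, log-concavity is thus the dividing line for $\sqrt k$-consistent estimation with nonnegative weights, up to a boundary case. Lastly, the rate $\log\log k/\log k$ cannot be improved. A researcher who does not know the clusters may therefore keep the parametric rate, but in general only by changing the estimand.

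\paragraph{Literature review}
The cluster jackknife is due to \citet{lig} and \citet{flm}. \citet{csw} treat fixed effects, \citet{lw} treat several dimensions, and \citet{kmwz} and \citet{wsg} develop inference. These papers allow for controls, which we do not, but all of them take the clusters as known. We follow \citet{cfl} and \citet{ghk} in placing the randomness in the assignment of cases. \citet{ks} give impossibility results for inference on a mean with large clusters, whereas our concern is the bias due to small unobserved ones.

After aggregation by judge, our problem becomes an errors-in-variables problem with correlated normal errors. That non-normality identifies the slope in the linear version is classical \citep{geary,reiersol}; see \citet{br} for efficient estimation and \citet{benmoshe} for extensions. Under constant effects, our first result carries this idea over to unknown clustering. Heterogeneous effects make the problem nonlinear. \citet{sh} and \citet{gll} identify nonlinear models when the errors in the two variables are independent, but here their correlation is the bias itself. To our knowledge the identification result for this case, the role of log-concavity and the lower bounds for case-level data are new.

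The rate $\log\log k/\log k$ was found by \citet{kotekal} for the noise variance in a univariate normal model with bounded means. Our proofs also use the identity of \citet{stein}, normal approximation under local dependence \citep{cs,rollin}, the variation diminishing property of the normal kernel \citep{karlin} and moment matching by quadrature \citep{wy}. The lower bounds rest on a multivariate form of the observation of \citet{kemp} that Poisson singles and pairs are formally a normal mixture of Poisson counts.

\paragraph{Outline}
Section~\ref{sec:model} gives the model. Section~\ref{sec:zs} introduces the zero-slope instrument, Section~\ref{sec:conv} treats the conventional estimand and Section~\ref{sec:lower} contains the converses. Section~\ref{sec:end} concludes. The proofs are in the appendices.

\paragraph{Notation}
A prime denotes a derivative and $\top$ a transpose. We write $\av=k^{-1}\sum_{j=1}^k$ for the average over judges and $*$ for convolution. For a distribution $P$, $\varphi_P$ is its characteristic function and $Ph=\int h\,dP$. Limits are taken as $k\to\infty$, and the design may depend on $k$. The positive constants $c$ and $C$ do not depend on $k$ and may change between appearances.

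\section{Model and clustering}\label{sec:model}
There are $n$ cases and $k$ judges, and $m=n/k$. Case $i$ has potential outcomes $y_i(0),y_i(1)\in[0,1]$, and judge $j$ would take the decision $X_i(j)\in\{0,1\}$. These quantities are fixed, so they may share components along any dimension. The judge $J(i)$ of case $i$ is random. The researcher observes only $J(i)$, $X_i=X_i(J(i))$ and $y_i=y_i(X_i)$.

\begin{assumption}\label{a1}
For any judges $j$ and $l$, either $X_i(j)\geq X_i(l)$ for all $i$, or $X_i(j)\leq X_i(l)$ for all $i$.
\end{assumption}

\begin{assumption}\label{a2}
(i) The distribution of $(J(1),\dots,J(n))$ is invariant to relabelling the judges. (ii) There are sets of cases $[G(i)]\ni i$ with at most $d$ elements, and with $r\in[G(i)]$ if and only if $i\in[G(r)]$, such that for every set of cases $I$, $\{J(i):i\in I\}$ is independent of $\{J(r):r\notin\bigcup_{i\in I}[G(i)]\}$.
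\end{assumption}

Assumption~\ref{a1} is the monotonicity condition of \citet{ia}. As in \citet{lw}, $[G(i)]$ holds the cases that share a cluster with $i$ in some dimension, but here it is unknown. For example, every cluster in every dimension may draw a judge uniformly, after which each case follows one of its clusters or draws its own judge, with probabilities that are specific to the case.

Let $w_i(j)$ be the vector $(X_i(j),y_i(X_i(j)))^\top$ minus its average over all $i$ and $j$. The rescaled leniency and mean outcome of judge $j$, and their observed counterparts, are
\[
\mu_j=\begin{pmatrix}u_j\\v_j\end{pmatrix}=\frac{\sqrt m}{n}\sum_{i=1}^nw_i(j),\qquad
S_j=\begin{pmatrix}\hat u_j\\\hat v_j\end{pmatrix}=\frac1{\sqrt m}\sum_{i:J(i)=j}\begin{pmatrix}X_i-\bar X\\y_i-\bar y\end{pmatrix},
\]
where $\bar X$ and $\bar y$ are sample means. Let $\nu_k$ be the empirical distribution of the $\mu_j$. The clustering enters through
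\[
\Sigma_k=\frac1n\sum_{i,r=1}^nc_{ir}\bar w_i\bar w_r^\top,\qquad c_{ir}=\frac{k\Pr(J(i)=J(r))-1}{k-1},\qquad\bar w_i=\av w_i(j).
\]
Note that $c_{ii}=1$, $|c_{ir}|\leq1$, and $c_{ir}=0$ if $r\notin[G(i)]$.

\begin{assumption}\label{a3}
For a constant $B$: (i) $d^4/m\to0$; (ii) $\av u_j^4\leq B^4$, and $\nu_k$ converges weakly to a distribution $\nu$ that is not a point mass; (iii) $\|\Sigma_k\|\leq B$, and $\Sigma_k$ converges to a positive definite $\Sigma$.
\end{assumption}

Monotonicity gives $|v_j-v_l|\leq|u_j-u_l|$. Hence $\nu_k$ and $\nu$ have mean zero and each lies on the graph of a 1-Lipschitz function, whose slope is the marginal treatment effect. Effects are constant in the limit if $\nu$ lies on a line. In particular, $\nu$ is normal exactly when limiting leniency is normal and effects are constant.

To define the estimands, number the judges such that $u_1\leq\dots\leq u_k$. The researcher does not know this order. The ratio $\beta_j=(v_{j+1}-v_j)/(u_{j+1}-u_j)$, taken to be zero in case of a tie, is the LATE for the cases on which judges $j$ and $j+1$ disagree. Take nonrandom $z_1,\dots,z_k$ with $\av z_j=0$, $\av z_ju_j=1$ and $\av z_j^2=O(1)$. Summation by parts gives
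\begin{equation}\label{eq:theta}
\theta_k=\av z_jv_j=\sum_{j=1}^{k-1}\omega_j\beta_j,\qquad\omega_j=\frac{u_{j+1}-u_j}{k}\sum_{l>j}z_l,\qquad\sum_{j=1}^{k-1}\omega_j=1.
\end{equation}
We call such a $\theta_k$ a \emph{weighted average} of LATEs. It is \emph{proper} if all $\omega_j\geq0$ for large $k$. The bound on $\av z_j^2$ requires only that the correlation of $z_j$ with leniency does not vanish. The \emph{conventional estimand} $\theta_k^\circ=\av u_jv_j/\av u_j^2$ is proper.

Appendix~\ref{app:normal} shows that the empirical distribution of the $S_j$ is close to $P_k=\nu_k*N(0,\Sigma_k)$ and converges to
\[
P=\nu*N(0,\Sigma).
\]
We write $(\hat u,\hat v)^\top=(u,v)^\top+\zeta$ for a draw from $P$, and $q$ for the density of $\hat u$. Up to weighting by caseload, two stage least squares equals
\[
\frac{\av\hat u_j\hat v_j}{\av\hat u_j^2}\toprob\frac{\E(uv)+\Sigma_{12}}{\E(u^2)+\Sigma_{11}}.
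\]
A jackknife works by deleting terms from the sum that defines $\Sigma_k$. It needs the sets $[G(i)]$ to know which terms to delete. The display shows, however, that all dimensions together act through one $2\times2$ matrix. We therefore treat this matrix as a nuisance parameter.

\section{A zero-slope instrument}\label{sec:zs}
Consider the instrument $\psi(\hat u)$. By Stein's identity,
\begin{equation}\label{eq:stein}
\E[\psi(\hat u)\hat v]=\E[\psi(\hat u)v]+\Sigma_{12}\E\psi'(\hat u),\qquad
\E[\psi(\hat u)\hat u]=\E[\psi(\hat u)u]+\Sigma_{11}\E\psi'(\hat u).
\end{equation}
If $\E\psi'(\hat u)=0$, both bias terms vanish whatever the clustering is.

To construct such an instrument, take a smooth, compactly supported $b:\R\to\R^3$ and solve the three linear equations
\begin{equation}\label{eq:zs}
\av\big[b(\hat u_j)(\hat v_j-\hat\alpha-\hat\theta_{ZS}\hat u_j)-\hat\xi b'(\hat u_j)\big]=0
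\end{equation}
for $(\hat\alpha,\hat\theta_{ZS},\hat\xi)$. The coefficient matrix is $\hat\Gamma=\av[b(\hat u_j),\hat u_jb(\hat u_j),b'(\hat u_j)]$, and $\Gamma$ denotes its counterpart under $P$. The implied instrument $\hat\psi=(0,1,0)\hat\Gamma^{-1}b$ has sample mean zero and sample average slope zero, and $\hat\theta_{ZS}$ is the IV estimator that uses it. We estimate the variance by
\[
\hat V=\av\big[\hat\psi(\hat u_j)(\hat v_j-\hat\alpha-\hat\theta_{ZS}\hat u_j)-\hat\xi\hat\psi'(\hat u_j)\big]^2.
\]

An instrument with zero average slope cannot be increasing, so one may fear negative weights. To see why these can be avoided, let $s=-q'/q$. Tweedie's formula \citep{efron} gives $\E(\zeta|\hat u=x)=(\Sigma_{11},\Sigma_{12})^\top s(x)$. Two groups of judges with different observed leniency, but the same value of $s$, thus carry the same average noise. Comparing them removes the bias, while one group is still more lenient than the other. Such groups exist if $s$ is not monotone, that is, if $q$ is not log-concave.

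\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} to \ref{a3} hold. If $\Gamma$ is nonsingular, there is a weighted average of LATEs $\theta_k$ such that:
\begin{enumerate}
\item[(i)] $\hat\theta_{ZS}-\theta_k=O_p(k^{-1/2}+d^2m^{-1/2})$.
\item[(ii)] If $kd^4/m\to0$, then $\sqrt k(\hat\theta_{ZS}-\theta_k)\todist N(0,V)$ and $\hat V\toprob\bar V\geq V>0$. If $\nu$ lies on a line, then $\bar V=V$.
\end{enumerate}
A function $b$ with nonsingular $\Gamma$ exists if and only if $q$ is not normal. If $q$ is not log-concave, there is such a $b$ for which $\theta_k$ is proper. In both cases $b$ can be selected from the data, by a randomised rule, without affecting (i) and (ii).
\end{theorem}

The choice that gives proper weights is explicit. Let $b_1,b_2,b_3$ be nonnegative bumps with disjoint supports, ordered from left to right, and let $t_l=\E b_l'(\hat u)/\E b_l(\hat u)$. It suffices that
\begin{equation}\label{eq:margin}
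(t_2-t_1)(t_2-t_3)>0.
\end{equation}
The $t_l$ can be estimated from the conviction rates alone. As an example, suppose that half of the judges have $u=a$ and half have $u=-a$. Then $q$ fails to be log-concave exactly when $a^2>\Sigma_{11}$, that is, when true differences explain more than half of the variance of the observed rates.

\section{The conventional estimand}\label{sec:conv}
The weights in Theorem~\ref{t1} differ from those of $\theta_k^\circ$. To recover $\theta_k^\circ$ we have to separate $\nu$ from the noise, for which we use that $\nu$ lies on a curve.

Let $\mathcal C$ contain the pairs $(\tilde\nu,\tilde\Sigma)$ in which $\tilde\nu$ has mean zero, lies on the graph of a 1-Lipschitz function and satisfies $\int u^4d\tilde\nu\leq B^4$, and $\tilde\Sigma$ is positive semidefinite with $\|\tilde\Sigma\|\leq B$. Let $\hat\varphi(t)=\av\exp(\ii t^\top S_j)$, and let $(\hat\nu,\hat\Sigma)$ minimise
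\begin{equation}\label{eq:cf}
\int_{\R^2}\big|\hat\varphi(t)-\varphi_{\tilde\nu}(t)e^{-t^\top\tilde\Sigma t/2}\big|^2e^{-\|t\|^2}dt
\end{equation}
over $\mathcal C$. The estimator is $\hat\theta_{CF}=\int uv\,d\hat\nu/\int u^2d\hat\nu$.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} to \ref{a3} hold with a known $B$.
\begin{enumerate}
\item[(i)] If $\nu$ is not normal, then $\hat\theta_{CF}-\theta_k^\circ\toprob0$.
\item[(ii)] Suppose that $\max_j|u_j|\leq B$, that $\mathcal C$ is restricted to distributions with $|u|\leq B$, and that $m/d^4\geq k^c$ for some $c>0$. Then $\hat\theta_{CF}-\theta_k^\circ=O_p(\log\log k/\log k)$.
\end{enumerate}
\end{theorem}

Part (i) allows normal leniency as long as effects are not constant in the limit. In that case it is the heterogeneity of the effects that identifies the bias.

\section{Limits of any estimator}\label{sec:lower}
Both estimators use only the judge totals. One might hope to do better with the individual cases, for instance by detecting the clusters. The next result limits what can be gained. Its proof shows that unobserved pairs of cases can be indistinguishable from a normal shock common to all cases of a judge. In this sense unobserved pairs reproduce clustering on the judge.

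Fix any sequence $M=M_k$ with $M/\log k\to\infty$. Call a sequence of designs \emph{paired} if it satisfies Assumptions~\ref{a1} to \ref{a3} with binary outcomes, $d=2$ and $m/M\to1$. An estimator is any function of $\{J(i),X_i,y_i\}_{i=1}^n$. It may be randomised and may use knowledge of $q$, $B$ and $d$.

\begin{theorem}\label{t3}
In each of the following cases there is a $c>0$ such that, for every sequence of estimators $\hat\theta$, some paired sequence of designs with the stated properties has
\[
\limsup_{k\to\infty}\Pr(|\hat\theta-\theta_k|\geq c\varrho_k)\geq1/4.
\]
\begin{enumerate}
\item[(i)] $q$ is any given centred normal density and $\nu$ is normal. The bound holds for every weighted average $\theta_k$, with $\varrho_k=1$.
\item[(ii)] $q$ is any given density of the form $F_0*N(0,\sigma^2)$, where $F_0$ has mean zero and bounded support, such that $(\log q)''<0$ everywhere. The bound holds for every proper $\theta_k$, with $\varrho_k=k^{-1/6}$.
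\item[(iii)] $\max_j|u_j|\leq2$. The bound holds for $\theta_k=\theta_k^\circ$, with $\varrho_k=\log\log k/\log k$.
\end{enumerate}
\end{theorem}

Since $M$ may grow arbitrarily fast, these bounds apply under the growth conditions of Theorems~\ref{t1} and \ref{t2}. Part (i) shows that the exceptions for normality in those theorems cannot be dropped. Part (ii) is the converse to the log-concavity condition. It concerns the class of all designs with the same $q$, and the designs in its proof need not have leniency distribution $F_0$. Part (iii) shows that the rate in Theorem~\ref{t2}(ii) is optimal.

\section{Concluding remarks}\label{sec:end}
In the designs we considered, the many instrument bias can be removed without knowing the clustering dimensions, except when leniency is normal and effects are constant. If the observed conviction rates have a density that is not log-concave and $kd^4/m\to0$, a proper average of LATEs can be estimated at the parametric rate by solving three linear equations. The conventional estimand can in general be learned only at a logarithmic rate, so Theorem~\ref{t2} is mainly a result on identification.

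Some questions remain open. We have not shown that the rate $k^{-1/6}$ is attained. Theorem~\ref{t3}(ii) does not cover log-concave densities for which $(\log q)''$ touches zero or $F_0$ has unbounded support. We have also not treated fixed caseloads, unequal assignment probabilities or many fixed effects, and we have not studied finite sample performance.

\appendix
\numberwithin{equation}{section}

\section{Normal approximation}\label{app:normal}
Assumptions~\ref{a1} to \ref{a3} hold throughout this appendix. Let $n_j$ be the caseload of judge $j$, let $a_k=k^{-1/2}+d^2m^{-1/2}$, and define
\[
e_{ij}=m^{-1/2}(\ind\{J(i)=j\}-1/k)w_i(j),\qquad T_j=\sum_{i=1}^ne_{ij},\qquad S_j^\circ=\mu_j+T_j.
\]
We stack these over the judges in $e_i,T\in\R^{2k}$. Since $w_i(j)$ is bounded,
\begin{equation}\label{eq:e}
\sum_j\|e_{ij}\|\leq Cm^{-1/2},\qquad\E\|e_{ij}\|\leq Ck^{-1}m^{-1/2}.
\end{equation}
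Let $\zeta_1,\dots,\zeta_k$ be independent $N(0,\Sigma_k)$ vectors, independent of the data, with mean $\bar\zeta$. Put $T_j^*=\zeta_j-\bar\zeta$.

\begin{lemma}\label{l:mom}
(i) $\|\cov(T_j,T_l)-\cov(T_j^*,T_l^*)\|\leq C|\ind\{j=l\}-1/k|\,dm^{-1/2}(1+|u_j|+|u_l|)$. (ii) $\av\E\|S_j^\circ\|^4\leq C$. (iii) $S_j=S_j^\circ-(n_j/m)\bar T$, where $\bar T=\av T_j$, $\E\|\bar T\|^2=o(1/k)$ and $\E(n_j/m)^2\leq C$.
\end{lemma}

\begin{proof}
By monotonicity, judges $j$ and $l$ disagree on a fraction $|u_j-u_l|/\sqrt m$ of the cases. Averaging over $l$ gives
\begin{equation}\label{eq:w}
n^{-1}\sum_i\|w_i(j)-\bar w_i\|\leq C(1+|u_j|)m^{-1/2}.
\end{equation}
By Assumption~\ref{a2}(i), the covariance of $\ind\{J(i)=j\}$ and $\ind\{J(r)=l\}$ is $c_{ir}k^{-1}(\ind\{j=l\}-1/k)$. Hence
\[
\cov(T_j,T_l)=(\ind\{j=l\}-1/k)\,n^{-1}\sum_{i,r}c_{ir}w_i(j)w_r(l)^\top.
\]
Each row of $(c_{ir})$ has at most $d$ nonzero entries, so \eqref{eq:w} yields (i).

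For (ii), the fourth cumulant of a coordinate of $T_j$ is a sum over quadruples of cases. A term vanishes unless the quadruple is connected through the sets $[G(i)]$. There are at most $Cnd^3$ connected quadruples, and each term is at most $C/(km^2)$ by \eqref{eq:e}. The cumulant is thus $O(d^3/m)$. The variance is at most $C(1+|u_j|)$ by (i), and $\av\|\mu_j\|^4\leq C$.

The identity in (iii) follows from the definitions. Also $\bar T=\sqrt m\,n^{-1}\sum_i(w_i(J(i))-\bar w_i)$. Its terms have mean zero, so local dependence and \eqref{eq:w} give $\E\|\bar T\|^2\leq Cd/(k\sqrt m)$. Finally, $\E n_j=m$ and $\var(n_j)\leq dm$.
\end{proof}

For $K\geq1$, let $\mathcal H(K)$ contain the smooth $h:\R^2\to\R$ whose partial derivatives of orders one to three are bounded at every $x$ by $K(1+\|x\|)$.

\begin{lemma}\label{l:comp}
For $h\in\mathcal H(K)$ and $|t|\leq k$,
\[
\big|\E\exp\{\ii t\av h(\mu_j+T_j)\}-\E\exp\{\ii t\av h(\mu_j+T_j^*)\}\big|\leq CK^3|t|d^2m^{-1/2}.
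\]
\end{lemma}

\begin{proof}
Let $\Phi(x)=\exp\{\ii t\av h(\mu_j+x_j)\}$ and $R=\sqrt\tau T+\sqrt{1-\tau}T^*$ for $\tau\in(0,1)$. Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
\frac{d}{d\tau}\E\Phi(R)=\frac1{2\sqrt\tau}\sum_i\E D\Phi(R)[e_i]-\frac12\langle\E D^2\Phi(R),\var(T^*)\rangle.
\end{equation}
Put $\lambda_j=1+\|\mu_j+R_j\|$ and $\eta=K^3|t|/k$, and note that $\av\E\lambda_j^4\leq C$. Call a point \emph{near} if each of its $k$ blocks is within $Cdm^{-1/2}$ of that of $R$. At near points, the second partial derivatives of $\Phi$ in blocks $j_1,j_2$ are bounded by $C\eta(\lambda_{j_1}^2+\lambda_{j_2}^2)$. The third are bounded by $C\eta(\lambda_{j_1}^3+\lambda_{j_2}^3+\lambda_{j_3}^3)$.

Let $R^{i}$ be $R$ without the contributions of the cases in $[G(i)]$, and $R^{ir}$ be $R$ without those in $[G(i)]\cup[G(r)]$. Both are near. Moreover, $R^i$ is independent of $e_i$, and $R^{ir}$ is independent of $(e_i,e_r)$. Replacing $R$ by $R^i$ changes $\lambda_j$ by a bounded factor, so $\E(\|e_{ij}\|\lambda_j^3)\leq Ck^{-1}m^{-1/2}\E\lambda_j^3$. Using the first bound in \eqref{eq:e} for the two other factors, we obtain for any three cases
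\begin{equation}\label{eq:third}
\E\sup_{x\text{ near}}\big|D^3\Phi(x)[e_{i_1},e_{i_2},e_{i_3}]\big|\leq C\eta m^{-3/2}.
\end{equation}
The same holds if some of the three vectors are replaced by copies independent of $R$.

Since $\E D\Phi(R^i)[e_i]=0$, a Taylor expansion and \eqref{eq:third} give
\[
\E D\Phi(R)[e_i]=\sqrt\tau\sum_{r\in[G(i)]}\E D^2\Phi(R)[e_i,e_r]+O(\tau d^2\eta m^{-3/2}).
\]
In each summand, replace $R$ by $R^{ir}$, then $(e_i,e_r)$ by an independent copy, and then $R^{ir}$ by $R$. The second step is exact, and the other two cost $O(d\eta m^{-3/2})$ by \eqref{eq:third}. Therefore \eqref{eq:interp} equals
\[
\tfrac12\langle\E D^2\Phi(R),\var(T)-\var(T^*)\rangle+O(nd^2\eta m^{-3/2}).
\]
The first term is $O(k\eta dm^{-1/2})$ by Lemma~\ref{l:mom}(i). Integrating over $\tau$ completes the proof.
\end{proof}

\begin{lemma}\label{l:lim}
Let $h_k\in\mathcal H(K)$ for a fixed $K$.
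\begin{enumerate}
\item[(i)] $\av h_k(S_j)-P_kh_k=O_p(a_k)$.
\item[(ii)] Suppose $kd^4/m\to0$, and $h_k\to h$ and $\nabla h_k\to\nabla h$ locally uniformly. Then $\sqrt k(\av h_k(S_j)-P_kh_k)\todist N(0,V)$, where, with $\gamma=P\nabla h$ and $\zeta\sim N(0,\Sigma)$,
\[
V=\int\var\big(h(\mu+\zeta)-\gamma^\top\zeta\big)\nu(d\mu)=\int\var\big(h(\mu+\zeta)\big)\nu(d\mu)-\gamma^\top\Sigma\gamma.
\]
\item[(iii)] $\E|\hat\varphi(t)-\varphi_{P_k}(t)|^2\leq C(1+\|t\|)^9a_k$ for all $t\in\R^2$.
\item[(iv)] $\av h(S_j)\toprob Ph$ for every continuous $h$ of at most quadratic growth.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:mom}, $\av\|S_j-S_j^\circ\|^2=o_p(1/k)$. The Cauchy--Schwarz inequality then lets us replace $S_j$ by $S_j^\circ$ in (i) and (ii).

Let $\Delta^*=\av h_k(\mu_j+T_j^*)-P_kh_k$. Expanding in $\bar\zeta$ gives $\E|\Delta^*|\leq Ck^{-1/2}$ and
\[
\Delta^*=\av\big[h_k(\mu_j+\zeta_j)-\E h_k(\mu_j+\zeta_j)-(P_k\nabla h_k)^\top\zeta_j\big]+o_p(k^{-1/2}).
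\]
Apply Lemma~\ref{l:comp} at $t=x/a_k$ with $|x|\leq1$. The characteristic function of $(\av h_k(S_j^\circ)-P_kh_k)/a_k$ at $x$ is then within $C|x|$ of one. This implies tightness, which is (i).

The summands in the last display are independent, with fourth moments at most $C(1+\|\mu_j\|^4)$. Lyapunov's theorem and Lemma~\ref{l:comp} at $t=x\sqrt k$ give (ii). The second form of $V$ follows from Stein's identity.

For (iii), let $h(x)$ be $\cos(t^\top x)$ or $\sin(t^\top x)$, which lies in $\mathcal H((1+\|t\|)^3)$. Then $\Delta=\av h(S_j^\circ)-P_kh$ lies in $[-2,2]$, so that $\Delta^2\leq3(1-\cos\Delta)$. Lemma~\ref{l:comp} at argument one bounds the difference between $\E\cos\Delta$ and $\E\cos\Delta^*$, and $\E(\Delta^*)^2\leq C\|t\|^2/k$. Replacing $S_j^\circ$ by $S_j$ changes $\Delta$ by at most $\|t\|\|\bar T\|$.

By (iii), the empirical distribution of the $S_j$ converges weakly in probability to $P$. Since $\av\|S_j^\circ\|^4=O_p(1)$ and $\av\|S_j-S_j^\circ\|^2=o_p(1)$, truncation gives (iv).
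\end{proof}

\section{The zero-slope estimator}
\begin{proof}[Proof of Theorem~\ref{t1}]
\emph{The estimand.} Let $\Gamma_k$ be the counterpart of $\Gamma$ under $P_k$. It converges to $\Gamma$ and is thus nonsingular for large $k$. Let $(\alpha_k,\theta_k,\xi_k)$ solve \eqref{eq:zs} with the average replaced by the expectation under $P_k$, and put $\psi_k=(0,1,0)\Gamma_k^{-1}b$. Under $P_k$,
\[
\E\psi_k(\hat u)=0,\qquad\E\psi_k'(\hat u)=0,\qquad\E[\psi_k(\hat u)\hat u]=1,\qquad\E[\psi_k(\hat u)\hat v]=\theta_k.
\]
Let $z_j=\E\psi_k(u_j+\zeta_{j1})$, which is bounded. By \eqref{eq:stein}, $\av z_j=0$, $\av z_ju_j=1$ and $\av z_jv_j=\theta_k$. So $\theta_k$ is a weighted average of LATEs.

\emph{Parts (i) and (ii).} Let $H_k(x,y)=b(x)(y-\alpha_k-\theta_kx)-\xi_kb'(x)$. Its components lie in a fixed $\mathcal H(K)$, $P_kH_k=0$, and
\[
\hat\theta_{ZS}-\theta_k=(0,1,0)\hat\Gamma^{-1}\av H_k(S_j).
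\]
Lemma~\ref{l:lim} gives $\hat\Gamma\toprob\Gamma$, part (i), and the normal limit with
\[
h(x,y)=\psi(x)(y-\alpha-\theta x)-\xi\psi'(x),
\]
where symbols without subscript denote limits. Expanding the square in $\hat V$ and using Lemma~\ref{l:lim}(iv) gives $\hat V\toprob\bar V=Ph^2\geq V$. Next, $\gamma_2=\E\psi(\hat u)=0$. Given $\zeta_1$, the variable $h(\mu+\zeta)-\gamma^\top\zeta$ is therefore linear in $\zeta_2$ with slope $\psi(u+\zeta_1)$. As $\Sigma$ is positive definite and $\psi\neq0$, we have $V>0$.

If $v=\beta u$ under $\nu$, then \eqref{eq:stein} gives $\alpha=0$, $\theta=\beta$ and $\xi=\Sigma_{12}-\beta\Sigma_{11}$. Stein's identity yields $\E h(\mu+\zeta)=0$ for every $\mu$ on the line, and $\gamma_1=-\beta\E\psi(\hat u)=0$. Hence $V=\bar V$.

\emph{Existence of $b$.} Integration by parts gives $\Gamma=\int b(x)\,(q(x),xq(x),-q'(x))\,dx$. The three functions in this row are linearly dependent exactly when $q'/q$ is affine, that is, when $q$ is normal. In that case $\Gamma$ is singular. Otherwise the rows at some three points are independent, and narrow bumps around these points give a nonsingular $\Gamma$.

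\emph{Proper weights.} If $q$ is not log-concave, $s=-q'/q$ is not nondecreasing. It is not nonincreasing either, since $q$ is integrable. There are thus $x_1<x_2<x_3$ with $(s(x_2)-s(x_1))(s(x_2)-s(x_3))>0$. Because $t_l=\int b_lsq/\int b_lq$, narrow bumps around these points satisfy \eqref{eq:margin}.

Under \eqref{eq:margin}, a combination $\psi=\sum_lc_lb_l/\E b_l(\hat u)$ has mean zero and average slope zero exactly when $(c_1,c_2,c_3)$ is proportional to $(t_2-t_3,t_3-t_1,t_1-t_2)$. If $\psi\neq0$, then $c_1c_3<0$, so $\psi$ changes sign once, say at $x_0$. It follows that $\E[\psi(\hat u)\hat u]=\E[\psi(\hat u)(\hat u-x_0)]\neq0$, which shows that $\Gamma$ is nonsingular.

For large $k$ the same argument applies under $P_k$, so $(x-x_0)\psi_k(x)\geq0$ for some $x_0$. With $\sigma^2=\Sigma_{k,11}$, the sign of $z_j$ is that of
\[
\int\psi_k(x)\exp\{(x-x_0)u_j/\sigma^2-x^2/(2\sigma^2)\}\,dx,
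\]
which increases in $u_j$. In order of leniency, the $z_j$ therefore change sign once, from negative to positive. They sum to zero, so all $\omega_j$ in \eqref{eq:theta} are nonnegative.

\emph{Selection from the data.} Enumerate, by $p=1,2,\dots$, the ordered triples of disjoint bumps of a fixed shape with rational centres and widths. Give triple $p$ the score $\min\{1,|\det\Gamma|\}$ or, for proper weights, the left side of \eqref{eq:margin} truncated to $[0,1]$. By the above, some score is positive. Draw once independent $R_p$, uniform on $[1,2]$, and maximise $2^{-p}R_p$ times the sample score, taken to be zero when undefined. Each sample score is consistent by Lemma~\ref{l:lim}(iv), so the criterion converges uniformly in $p$. For almost all $(R_p)$ its limit has a unique maximiser, which is selected with probability tending to one. The conclusions for that fixed triple then apply, conditionally on $(R_p)$.
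\end{proof}

\section{The conventional estimand}
\subsection{Identification}
\begin{lemma}\label{l:id}
Let $\nu$ and $\tilde\nu$ have mean zero and finite fourth moments, and lie on the graphs of Lipschitz functions $g$ and $h$. Suppose $\nu*N(0,\Sigma)=\tilde\nu*N(0,\tilde\Sigma)$. Then $\nu=\tilde\nu$, or both lie on the same line, or both are normal.
\end{lemma}

\begin{proof}
Let $F$ and $\tilde F$ be the first marginals and $D=\tilde\Sigma-\Sigma$. Then
\begin{equation}\label{eq:id}
\varphi_\nu(s,t)=\varphi_{\tilde\nu}(s,t)\exp\{-(D_{11}s^2+2D_{12}st+D_{22}t^2)/2\}.
\end{equation}
By symmetry assume $D_{11}\geq0$. A shear $(u,v)\mapsto(u,v-\beta u)$ preserves the hypotheses, the conclusions and $D_{11}$.

\emph{Case 1: $D_{11}>0$.} We first show that $g$ is linear. By \eqref{eq:id}, $|\varphi_\nu(s,t)|\leq\exp(-cs^2+Ct^2)$. Fourier inversion in $s$ shows that, for each real $t$, the measure $e^{\ii tg(u)}F(du)$ has a density $f_t$ that extends to an entire function with
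\begin{equation}\label{eq:growth}
\log|f_t(z)|\leq C(1+|z|^2+t^2).
\end{equation}
On the real line $f_t=f_0e^{\ii tg}$. On an interval where $f_0>0$, $g$ is thus analytic and $\ii tg'=f_t'/f_t-f_0'/f_0$. Hence $g'$ has a meromorphic extension whose poles are simple, with residues that become integers after multiplication by $\ii t$. This holds for every real $t\neq0$, so there are no poles. Therefore $g$ extends from the interval to an entire function, and $f_t=f_0e^{\ii tg}$ on $\mathbb C$. As this holds for all $t$, the extension agrees with $g$ on all of $\R$.

Substituting in \eqref{eq:growth} and optimising over $t$ gives
\[
(\operatorname{Im}g(z))^2\leq4C\big(C+C|z|^2-\log|f_0(z)|\big).
\]
Average over a circle of radius $R$ around a real $x_0$ with $f_0(x_0)>0$. By Jensen's formula the right side averages to at most $O(R^2)$. The left side averages to $\frac12\sum_{p\geq1}g_p^2R^{2p}$, where the $g_p$ are the Taylor coefficients of $g$ at $x_0$. So $g$ is linear.

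After a shear, $g=0$. Then \eqref{eq:id} gives $\varphi_{\tilde\nu}(s,t)=\varphi_{\tilde F}(s)\exp(D_{12}st+D_{22}t^2/2)$. Let $(\tilde u,\tilde v)\sim\tilde\nu$, so that $\tilde v\sim N(0,-D_{22})$. If $D_{22}=0$, both distributions lie on the horizontal axis. Otherwise let $a=D_{12}/D_{22}$. The characteristic function of $(\tilde u-a\tilde v,\tilde v)$ factorises, so the two variables are independent. As $\tilde v=h(\tilde u)$, almost every value $x$ of $\tilde u-a\tilde v$ satisfies $h(x+ay)=y$ for all $y$. At most one $x$ can do so. Hence $\tilde\nu$ is normal, and by \eqref{eq:id} so is $\nu$.

\emph{Case 2: $D_{11}=0$ and $D_{12}\neq0$.} After a shear, $D_{22}=0$. With $a=D_{12}/2$ we have $\varphi_\nu(s,t)e^{ast}=\varphi_{\tilde\nu}(s,t)e^{-ast}$, and in particular $F=\tilde F$. Differentiate $p\leq3$ times at $t=0$ and invert the Fourier transform. In the sense of distributions, with the measure $F$ viewed as a generalised density,
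\[
\sum_{l=0}^p\binom pla^l(g^{p-l}F)^{(l)}=\sum_{l=0}^p\binom pl(-a)^l(h^{p-l}F)^{(l)}.
\]
For $p=1$ this shows that $F$ has a positive density $f$ with $2af'=(h-g)f$. For $p=2$ it then reduces to $(g+h)'=0$. The means are zero, so $g=-h$ and $af'=hf$. For $p=3$ the two sides are now each other's negatives, and hence
\[
0=h^3f-3a(h^2f)'+3a^2(hf)''-a^3f'''=2a^2\{(h'f)'-h'f'\}.
\]
Thus $h'f$ has a locally Lipschitz version, and $h'=(h'f)/f$ has derivative zero. So $h=af'/f$ is linear, $f$ is normal, and both distributions are normal.

\emph{Case 3: $D_{11}=D_{12}=0$.} If $D_{22}\neq0$, one distribution is the other convolved with a nondegenerate normal in the vertical direction, and cannot lie on a graph. So $D=0$ and $\nu=\tilde\nu$.
\end{proof}

\subsection{Consistency and rate}
\begin{proof}[Proof of Theorem~\ref{t2}]
The set $\mathcal C$ is compact under weak convergence, and \eqref{eq:cf} and the second moments of $\tilde\nu$ are continuous on it. It contains $(\nu_k,\Sigma_k)$. Let $\hat P=\hat\nu*N(0,\hat\Sigma)$. By Lemma~\ref{l:lim}(iii) and the triangle inequality,
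\begin{equation}\label{eq:fit}
\int|\varphi_{\hat P}(t)-\varphi_{P_k}(t)|^2e^{-\|t\|^2}dt=O_p(a_k).
\end{equation}

(i) By compactness, $(\hat\nu,\hat\Sigma)$ approaches in probability the set of pairs in $\mathcal C$ with $\tilde\nu*N(0,\tilde\Sigma)=P$. No such $\tilde\nu$ is a point mass, because $\nu$ is not normal. By Lemma~\ref{l:id}, each has the same value of $\int uv\,d\tilde\nu/\int u^2d\tilde\nu$ as $\nu$. This value is also the limit of $\theta_k^\circ$.

(ii) Both $\hat\nu$ and $\nu_k$ lie in the ball of radius $B_0=3B$. The two characteristic functions in \eqref{eq:fit} have uniformly bounded derivatives up to order three. Their maximal difference $\epsilon$ on the unit ball is therefore $O_p(a_k^{1/4})$, which is polynomially small in $k$. By second differences, the covariance matrices of $\hat P$ and $P_k$ differ by $O(\epsilon^{1/3})$. Since $\av u_j^2$ is bounded away from zero, it suffices to show that $\delta=\|\hat\Sigma-\Sigma_k\|$ is $O(\log\log(1/\epsilon)/\log(1/\epsilon))$.

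Suppose $\delta>0$, and project on an eigenvector of $\hat\Sigma-\Sigma_k$ with eigenvalue $\pm\delta$. This gives characteristic functions $\varphi_1,\varphi_2$ of variables bounded by $B_0$, such that the entire function
\[
\Delta(z)=\varphi_1(z)-\varphi_2(z)e^{-\delta z^2/2}
\]
is bounded by $C\epsilon$ on $[-1,1]$. Let $R=(4B_0+2)/\delta$, which exceeds one. Then
\[
|\Delta(\ii R)|\geq e^{(B_0+1)R}-e^{B_0R}\geq1,\qquad\max_{|z|=6R}|\Delta(z)|\leq e^{CR}.
\]
Let $\Delta_L$ be the Taylor polynomial of $\Delta$ of degree $L$. By Cauchy's estimates, $|\Delta-\Delta_L|$ is at most $e^{CR}(6R)^{-L}$ on $[-1,1]$ and at most $e^{CR}6^{-L}$ at $\ii R$. By Bernstein's inequality, a polynomial of degree $L$ is at $\ii R$ at most $(R+\sqrt{R^2+1})^L\leq(3R)^L$ times its maximal modulus on $[-1,1]$. Combining these bounds,
\[
1\leq C(3R)^L\epsilon+2e^{CR}2^{-L}.
\]
Take $L$ to be a large multiple of $R$, rounded up, such that the last term is at most $1/2$. For small $\epsilon$ it follows that $R\log(3R)\geq c\log(1/\epsilon)$, which is the required bound on $\delta$.
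\end{proof}

\section{Lower bounds}
\subsection{Unobserved pairs as a judge-level shock}
Fix $\rho\in(0,1/2]$. Let $U$ have mean zero and satisfy $\Pr(|U|>x)\leq Ce^{-cx^2}$. Let $g$ be 1-Lipschitz with $\E g(U)=0$, and let $\Omega$ be a positive semidefinite $2\times2$ matrix. All three may depend on $k$. Write $\mu(U)=(U,g(U))^\top$.

\begin{lemma}\label{l:pairs}
There is a $\kappa>0$, depending only on $\rho$, such that whenever $\|\Omega\|\leq\kappa$ and $k$ is large, there is a prior on designs with the following properties. The designs have binary outcomes and satisfy Assumptions~\ref{a1} and \ref{a2} with $d=2$.
\begin{enumerate}
\item[(i)] For independent copies $U_j$ of $U$, $\av\|\mu_j-\mu(U_j)\|^2=O_p(1/k)$ and $\max_j\|\mu_j-\mu(U_j)\|=o_p(1)$. Also $m/M\toprob1$ and $\Sigma_k=\diag(\rho(1-\rho),1/4)+\Omega+o_p(1)$.
\item[(ii)] Up to $o(1)$ in total variation, the case-level data can be generated from $k$ independent draws of $\mu(U)+\zeta$, where $\zeta\sim N(0,\Omega)$ is independent of $U$. The randomisation that does so does not depend on the law of $U$, on $g$ or on $\Omega$.
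\end{enumerate}
\end{lemma}

\begin{proof}
Index vectors in $\R^4$ by the categories $o=(X,y)\in\{0,1\}^2$, and let $\iota$ be the vector of ones. Let $\pi_o=\rho/2$ if $X=1$ and $\pi_o=(1-\rho)/2$ if $X=0$. Let $A$ be the $4\times2$ matrix with rows $(X-1/2,y-1/2)$, so that $A^\top\iota=0$ and $A^\top A=I$. If $\kappa\leq\rho^2/4$, the matrix
\[
\Lambda=\pi\pi^\top/2+A\Omega A^\top
\]
has nonnegative entries. It satisfies $\Lambda\iota=\pi/2$.

\emph{The prior.} Judge $j$ receives the threshold $U_j$. Let $\ell=\rho\sqrt M/16$. The population consists of three independent parts.

The marginal cases form a Poisson process on $[-\ell,\ell]$ with intensity $k\sqrt M$. Judge $j$ convicts the case at $x$ if $x\leq U_j$. Its outcomes $y(1)$ and $y(0)$ are Bernoulli with means $(1+g'(x))/2$ and $(1-g'(x))/2$. Under uniform assignment, a judge with threshold $U\in[-\ell,\ell]$ receives marginal cases in the four categories with expected counts $\sqrt MA\mu(U)+\lambda^0$. Here $\lambda^0$ does not depend on $U$, and evaluation at $U=0$ shows that its entries are at most $\rho M/8+O(\sqrt M)$.

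All other cases have a fixed category, whichever judge they get. There is a Poisson number of single cases in category $o$, with mean $k(M\pi_o/2-\lambda_o^0)\geq0$. There is also a Poisson number of pairs with ordered categories $(o,\tilde o)$, with mean $kM\Lambda_{o\tilde o}/2$.

The cases are numbered at random, which completes the design. Marginal cases, single cases and pairs are assigned independently and uniformly to the judges, with the two members of a pair kept together.

\emph{Part (i).} We have $\E n=kM$ and $m/M=1+O_p((kM)^{-1/2})$. Let $Y(x)$ contain the number of marginal cases between $0$ and $x$ and the sum of their effects, both multiplied by $\operatorname{sign}(x)/(k\sqrt M)$. For $|x|\leq\ell$ it has mean $\mu(x)-\mu(0)$ and variance at most $C|x|/(k\sqrt M)$. All $|U_j|\leq\ell$ with probability at least $1-Cke^{-cM}\to1$, and
\[
\mu_j=\sqrt{M/m}\,\Big(Y(U_j)-k^{-1}\sum_lY(U_l)\Big).
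\]
Hence $\sum_j\|\mu_j-\mu(U_j)+k^{-1}\sum_l\mu(U_l)\|^2=o_p(1)$. The claims on $\mu_j$ follow because $k^{-1}\sum_l\mu(U_l)=O_p(k^{-1/2})$.

The judges disagree on a fraction $O_p(\sqrt{\log k/M})$ of the cases, which is negligible in $\Sigma_k$. The category frequencies tend to $\pi$. With $w_o=(X-\rho,y-1/2)^\top$, the law of large numbers gives
\[
\Sigma_k=\sum_o\pi_ow_ow_o^\top+\sum_{o,\tilde o}\Lambda_{o\tilde o}w_ow_{\tilde o}^\top+o_p(1).
\]
The first sum is $\diag(\rho(1-\rho),1/4)$ and the second is $\Omega$.

\emph{Part (ii).} Because the cases are numbered at random, the data can be generated from the four category counts of each judge. Under the prior these count vectors are independent across judges. Given $U_j\in[-\ell,\ell]$ and with $\mu=\mu(U_j)$, their law $Q_{\mu,\Omega}$ has generating function
\[
\exp\Big\{\frac M2(\pi^\top z-1)+\frac M4\big((\pi^\top z)^2-1\big)+\sqrt M\,z^\top A\mu+\frac M2z^\top A\Omega A^\top z\Big\}.
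\]
For arbitrary $x\in\R^2$, this formula defines a signed measure $Q_{x,0}$. It is a probability if $\|x\|\leq\rho\sqrt M/4$, since the intensities $M\pi/2+\sqrt MAx$ are then nonnegative. The normal moment generating function gives the exact identity
\[
Q_{\mu,\Omega}=\E Q_{\mu+\zeta,0},\qquad\zeta\sim N(0,\Omega).
\]
To justify the expectation, note that a signed Poisson measure with negative parameter $\lambda$ has total mass $e^{2|\lambda|}$ in absolute value. As $\|\mu\|\leq\rho\sqrt M/8$ for large $k$, the absolute mass of $Q_{\mu+\zeta,0}$ is at most $\exp(4\sqrt M\|\zeta\|)$.

Define the randomisation $\mathcal K(x)=Q_{x,0}$ if $\|x\|\leq\rho\sqrt M/4$, and $\mathcal K(x)=Q_{0,0}$ otherwise. The absolute mass of $Q_{\mu,\Omega}-\E\mathcal K(\mu+\zeta)$ is at most
\[
2\E\big[e^{4\sqrt M\|\zeta\|}\ind\{\|\zeta\|>\rho\sqrt M/8\}\big]\leq2e^{-\rho^2M/64}\E e^{(1+32/\rho)\|\zeta\|^2}.
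\]
The last expectation is bounded if $\kappa$ is small. Summing over the judges, the total error is $O(ke^{-cM})=o(1)$.
\end{proof}

\subsection{The three bounds}
\begin{proof}[Proof of Theorem~\ref{t3}]
In each case we give two choices of $(U,g,\Omega)$ for which the laws of $k$ draws of $\mu(U)+\zeta$ are within $1/8$ in total variation. We also show that, on sets of designs with prior probability tending to one, the estimands lie on opposite sides of a threshold and at distance at least $c\varrho_k$ from it.

This suffices. By Lemma~\ref{l:pairs}(ii), the two laws of the data are eventually within $1/4$. Under one of the priors, $\hat\theta$ therefore falls on the wrong side of the threshold with probability at least $3/8$. For large $k$ it does so with probability at least $1/4$ for some design in the corresponding set. By Lemma~\ref{l:pairs}(i), the sets can be chosen such that every sequence of designs taken from those of one prior is paired and has the stated properties, with a fixed $B$. It remains to take the prior that occurs for infinitely many $k$.

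We may decrease $\kappa$ whenever needed, and write $\kappa_0=\kappa/2$.

(i) Let $q$ have variance $\sigma^2$. Choose $\rho$ and $\kappa$ such that $\tau^2=\sigma^2-\rho(1-\rho)-\kappa_0>0$, and take
\[
U\sim N(0,\tau^2),\qquad g(x)=\beta x,\qquad\Omega=\kappa_0I-\tau^2\begin{pmatrix}0&\beta\\\beta&\beta^2\end{pmatrix}.
\]
This is admissible for $\beta=0$ and for a small fixed $\beta>0$. The law of $\mu(U)+\zeta$ does not depend on $\beta$, and the limiting density of observed leniency is $q$. Since $\av(v_j-\beta u_j)^2\to0$, every weighted average converges to $\beta$.

(ii) Let $\mathcal V_\sigma(t)$ be the variance of the distribution proportional to $\exp(tx-x^2/(2\sigma^2))F_0(dx)$. Then
\[
-(\log q)''(x)=\sigma^{-2}-\sigma^{-4}\mathcal V_\sigma(x/\sigma^2).
\]
As $F_0$ has bounded support, $\mathcal V_\sigma(t)\to0$ for $|t|\to\infty$, and thus $\sup_t\mathcal V_\sigma(t)<\sigma^2$. For the same reason $\mathcal V_\tau\to\mathcal V_\sigma$ uniformly as $\tau\to\sigma$. Define $\tau^2$ as in (i), let $f$ be the density of $F_0*N(0,\tau^2)$, and let $s_f=-f'/f$. If $\rho$ and $\kappa$ are small enough, then $c_0\leq s_f'\leq\tau^{-2}$ for some $c_0>0$. For small $|\delta|$ take
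\[
U\sim f,\qquad g=\delta s_f,\qquad\Omega=\begin{pmatrix}\kappa_0&-\delta\\-\delta&\kappa_0\end{pmatrix}.
\]
The limiting density of observed leniency is again $q$.

Let $p_\delta$ be the density of $\mu(U)+\zeta$. If $U$ were also observed, the score for $\delta$ at zero would be $(s_f(U)-\zeta_1/\kappa_0)\zeta_2/\kappa_0$. Given $U+\zeta_1$, both $s_f(U)$ and $\zeta_1/\kappa_0$ have as mean the negative log-derivative of the density of $U+\zeta_1$. Hence $\partial_\delta p_\delta=0$ at $\delta=0$.

Further, for $l\leq3$, $\partial_\delta^lp_\delta/p_\delta$ is a conditional expectation of a polynomial in $(s_f(U),\zeta)$ with bounded coefficients. Each of its moments is thus bounded, uniformly in small $\delta$. Since $\partial_\delta^3\sqrt{p_\delta}/\sqrt{p_\delta}$ is a polynomial in these ratios, $\|\partial_\delta^3\sqrt{p_\delta}\|_{L^2}\leq C$. In the Taylor expansion of $\sqrt{p_\delta}-\sqrt{p_{-\delta}}$ the linear term vanishes and the quadratic terms cancel, so
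\[
\|\sqrt{p_\delta}-\sqrt{p_{-\delta}}\|_{L^2}\leq C|\delta|^3.
\]
For $k$ draws the total variation distance is at most $C\sqrt k|\delta|^3$. This is below $1/8$ for $\delta=\pm c_1k^{-1/6}$ with $c_1$ small.

By Lemma~\ref{l:pairs}(i), $\av(v_j-\delta s_f(u_j))^2\leq k^{-2/3}$ with prior probability tending to one. Every proper average then satisfies $\theta_k=\delta\av z_js_f(u_j)+O(k^{-1/3})$. As in \eqref{eq:theta}, $\av z_js_f(u_j)$ is a convex combination of difference quotients of $s_f$, and is therefore at least $c_0$. So $\theta_k/\delta\geq c_0/2$ for large $k$.

(iii) Let $\rho=1/2$, $L=\lceil3\log k/\log\log k\rceil$ and $\delta=1/(16L)$. Let $Z\sim N(0,1)$, and let $Z_L$ follow the $L$-point Gauss quadrature rule for $Z$. It is symmetric, satisfies $|Z_L|\leq2\sqrt L$ and matches the first $2L-1$ moments of $Z$. By the remainder formula for Gauss quadrature, $0\leq\E Z_L^p\leq\E Z^p\leq\sqrt{p!}$ for all $p$.

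Let $R$ be an independent random sign. Let $g$ be the odd function with slope $-1$ on $[-1/2,1/2]$ and slope $1$ elsewhere, so that $g(\pm1)=0$. With $a=(1,1)^\top$, the two choices are
\[
U=R,\quad\Omega=\kappa_0I+\delta aa^\top\qquad\text{and}\qquad U=R+\sqrt\delta Z_L,\quad\Omega=\kappa_0I.
\]
Here $|U|\leq3/2$, and in the second choice $g(U)=\sqrt\delta Z_L$. By Lemma~\ref{l:pairs}(i), $\theta_k^\circ$ equals $0$ and $\delta/(1+\delta)$ respectively, up to $O_p(k^{-1/2})$.

Under the first choice $\mu(U)+\zeta$ is distributed as $(R,0)^\top+\sqrt\delta Za+N(0,\kappa_0I)$. Under the second, $Z$ is replaced by $Z_L$. Condition on $R$, project on $a$ and standardise. The total variation distance is then at most that between $\lambda Z+N(0,1)$ and $\lambda Z_L+N(0,1)$, where $\lambda^2=2\delta/\kappa_0$. Expanding both densities in Hermite polynomials and applying the Cauchy--Schwarz inequality bounds it by
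\[
\Big(\sum_{p\geq2L}\frac{\lambda^{2p}(\E Z^p-\E Z_L^p)^2}{p!}\Big)^{1/2}\leq2\lambda^{2L}=2(8\kappa_0L)^{-L}=o(1/k).
\]
The distance for $k$ draws thus tends to zero, while $\delta$ is of order $\log\log k/\log k$.
\end{proof}

\end{document}
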